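# Shallow circuits, deep inverses: Limits of tensor network inversion for classical shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measurement channel of a shallow, geometrically local random Clifford circuit is a small tensor network. Shallow shadow protocols invert it by searching for a second small tensor network. We ask whether low depth and locality guarantee that this second network exists, and prove that they do not. We construct circuits on a square lattice of $n$ qubits, with logarithmic depth and bounded gate range, whose channel has polynomial bond dimension but whose inverse needs bond dimension $\exp(\tilde\Omega(n^{1/4}))$. The bound is unconditional and allows a relative error of $1/2$ in every eigenvalue. Approximating a single eigenvalue of these channels is NP-hard. On a line, one layer of gates of polylogarithmic range already forces bond dimension $\exp(\tilde\Omega(\sqrt n))$. Conversely, low depth is not needed to compute eigenvalues when all gates are random and act on neighbours along a ring. Every eigenvalue is then an explicit Pfaffian, computable in polynomial time at any depth.

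## I. Introduction

A classical shadow protocol measures an unknown state in random bases and removes the average effect of the measurement in post-processing [1]. This average effect is the *measurement channel*. Bertoni, Haferkamp, Hinsche, Ioannou, Eisert and Pashayan [2], and independently Akhtar, Hu and You [3], proposed to generate the bases with short brickwork Clifford circuits. The channel is then diagonal in the Pauli basis, with eigenvalues $t_\lambda$, and post-processing involves two tasks:

1. Evaluating individual eigenvalues, which suffices for observables with few Pauli terms.
2. Storing all the reciprocals $1/t_\lambda$ in one tensor network, which is used for observables given as tensor networks.

Ref. [2] solves the first task in time exponential in the depth, by writing $t_\lambda$ as a matrix product state (MPS). For the second, it searches variationally for an MPS inverse and certifies the relative error of every entry. Whether a small MPS of this accuracy exists is left open.

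Several works bear on these tasks. Ref. [3] argues that a small inverse is implied by the tensor network form of the equation it solves, and that its method extends to other circuit structures. Arienzo *et al.* [4] find the brickwork eigenvalues in closed form at depth two and ask about more layers. Cho, Oh and Kim [5] give a small exact inverse for two staggered layers of blocks on a ring, and remark that exact reciprocals can be exponentially large in general. Cioli *et al.* [6] note that no efficient inversion is known beyond one dimension. Like Ref. [7], they substitute the inverse of the global Clifford channel for fidelity estimation. We know of no earlier lower bound for approximate inverses, and no hardness result for the eigenvalues.

Here we ask whether shallowness is really what makes the two tasks tractable. In particular, does every geometrically local circuit of logarithmic depth have a small approximate inverse?

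The answer is no, by a stretched exponential margin. In the plane, both tasks fail for an ensemble that satisfies the same average-case variance bound as the brickwork, up to a constant (Theorem 4). On a line, the second task can fail while the first is easy (Theorem 5). In the opposite direction, the first task is easy at *every* depth for nearest-neighbour random gates on a ring (Theorem 6). This removes the exponential depth dependence of Ref. [2] and answers the question of Ref. [4].

Our lower bounds encode tilings in the support of a Pauli operator. Tilings have been used to prove hardness for general tensor networks [12], but here the network must be the measurement channel of a random circuit. The rank estimate adapts the lower bound for set disjointness [13], using Sherstov's pattern matrices [14] and a dual polynomial supported on squares, as in Špalek's work [15]. The Pfaffian formula uses the domain wall description of second moments [10, 11]. Pfaffians for annihilating walks [16], free fermions in second moments [17], and annihilating walks in shallow shadows [18] have all appeared before.

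## II. Notation and overview

An *architecture* on $n$ qubits is a sequence of layers, each consisting of disjoint pairs of qubits. Its *depth* is the number of layers, and its *range* is the largest distance between paired qubits. The associated random unitary $U$ applies a uniformly random Clifford gate to every qubit, and then to every pair, layer by layer. All gates are independent.

We write $P^\lambda$ for Pauli strings and $\pm\mathcal Z$ for signed strings of $\mathbb I$ and $Z$. A vector indexed by $\lambda$ is regarded as a tensor with one leg per qubit. It can be represented as an MPS on a line or as a projected entangled pair state (PEPS) on a square lattice.

Section III recalls the inversion problem. Sections IV and V introduce our architecture and describe its eigenvalues. Section VI contains the lower bounds and Section VII the Pfaffian formula. Proofs are in the appendices.

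## III. The measurement channel and heralded inversion

The measurement channel is
$$\mathcal M(\rho)=\mathbb E_U\sum_b\langle b|U\rho U^\dagger|b\rangle\,U^\dagger|b\rangle\langle b|U .$$
For every architecture [2, 9],
$$\mathcal M(P^\lambda)=t_\lambda P^\lambda,\qquad t_\lambda=\Pr_U\left(UP^\lambda U^\dagger\in\pm\mathcal Z\right).\tag{1}$$
The eigenvalue depends only on the support $A$ of $P^\lambda$, so we also write $t_A$. For $O=\sum_\lambda\beta_\lambda P^\lambda$, the second moment of the shadow estimator, averaged over input states, is the squared *locally scrambled shadow norm*
$$\|O\|_{\rm LS}^2=\sum_\lambda\beta_\lambda^2/t_\lambda.\tag{2}$$

Ref. [2] writes $t_\lambda$ as a network with binary wires and one nonnegative $4\times4$ matrix per two-qubit gate. Place each matrix at one of its two qubits, and route the two wires of the other qubit along a lattice path. If at most $g$ paths use any lattice bond, then $t$ is an MPS or PEPS with nonnegative tensors and
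$$\text{bond dimension at most }4^g.\tag{3}$$

We call a real vector $v$ an *approximate inverse* if
$$|1-t_\lambda v_\lambda|\le\tfrac12\quad\text{for all }\lambda.\tag{4}$$
This is the property certified by the heralded procedure of Ref. [2], with a generous tolerance.

It is also necessary for estimating all Pauli observables. Suppose that some Hermiticity-preserving linear map $\mathcal V$, used in place of $\mathcal M^{-1}$, gives bias at most $1/2$ for every Pauli observable and every state. Testing on $(\mathbb I\pm P^\lambda)/2^n$ shows that $v_\lambda=2^{-n}\mathrm{tr}(P^\lambda\mathcal V(P^\lambda))$ satisfies (4); for the identity, any state will do. The bond dimension of $v$ is at most that of $\mathcal V$. Our bounds therefore also cover maps that are not Pauli diagonal.

## IV. Overview of the construction

A *tile* is a square with one bit on each side, so there are 16 tiles. Two tiles placed on a grid *conflict* if they occupy the same cell, or occupy adjacent cells and disagree on the common side.

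> **The tile architecture**
>
> 1. Fix a rectangular grid of cells and an even integer $m\ge48$. Assign a *block* of $m$ qubits to every pair (cell, tile). Let $R$ be the number of blocks.
> 2. Join every two conflicting blocks by a *link*, which consists of one qubit from each. Distinct links use distinct qubits. Away from the boundary, a block has $15+4\cdot8=47$ links.
> 3. In each block, designate one qubit outside the links as its *switch*.
> 4. In the first layer, apply a random gate to every link.
> 5. Inside each block, apply an open brickwork whose first layer covers the block. Its depth is the least even $d$ with $(2^m+1)(4/5)^{d/2}\le1/(2R)$.

The total depth is $\mathcal O(m+\log R)$. Without step 4, the channel and its inverse would factorize over the blocks.

The architecture is fixed, and only the Pauli operator is programmed. We choose it so that $t_\lambda$ approximately counts the elements shared by two sets, one stored on each side of a cut. This count has low rank across the cut. Its reciprocal is large exactly when the sets are disjoint, which forces high rank.

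## V. Representing the eigenvalues by tilings

Give each cell $c$ a list $\Lambda_c$ of allowed tiles, with empty lists on the boundary of the grid. Let $P_\Lambda$ act as $Z$ on all link qubits and on the switches of all forbidden tiles, and as the identity elsewhere.

A *partial tiling* is a conflict-free placement $I$ of allowed tiles, in which cells may stay vacant. Define
$$\Xi_\Lambda=\sum_{\text{partial tilings }I}z^{|I|},\qquad z=2^m5^{-47}.$$

**Lemma 1.** *Every eigenvalue of the tile architecture is at least $\frac12(2^m+1)^{-R}$. The eigenvalue $t_\Lambda$ of $P_\Lambda$ satisfies*
$$\tfrac12\le\frac{(2^m+1)^R\,t_\Lambda}{\Xi_\Lambda}\le2.$$

The proof is in Appendix A.

Next take a Boolean formula with $w$ variables and $N$ clauses, each declared *active* or *inactive*. We encode it in a rectangle of $C=wN$ cells, with one row per variable and one column per clause. A tile is allowed in row $i$ and column $j$ if it obeys these rules:

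- Its left and right bits agree.
- Its top bit is 1 exactly when its bottom bit is 1, or when setting variable $i$ to its left bit satisfies clause $j$.
- In the lowest row, its bottom bit is 0.
- In the highest row, its top bit is 1 if clause $j$ is active.

Let $T_h$ count the partial tilings of this rectangle with $h$ vacancies, and set
$$Y=\sum_{h\ge0}T_hz^{-h}.$$
If the rectangle is surrounded by empty lists, it contributes the factor $z^CY$ to $\Xi_\Lambda$.

**Lemma 2.** *$T_0$ is the number of assignments satisfying all active clauses, and $T_h\le2^w(4C)^h$.*

This is proved in Appendix B.

## VI. Lower bounds on the inverse

For $x,y\subseteq\{0,1\}^w$, consider the following formula with $N=2^{w+1}$ clauses. The left half of its rectangle has one column for each $i\in\{0,1\}^w$. That column carries the clause "the assignment differs from $i$", which is active exactly when $i\notin x$. The right half is defined in the same way from $y$.

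Then $T_0=|x\cap y|$. We call the rectangle a *strip* and write $Y(x,y)$ for its value of $Y$. Changing $x$ changes $P_\Lambda$ only in the left half, and changing $y$ changes it only in the right half.

**Lemma 3.** *Let $w$ be a sufficiently large even integer, let $2^{4w}\le z\le2^{w^2}$, and let $1\le k\le2^w$. Let $H$ be a real matrix with rows $(x_1,\dots,x_k)$ and columns $(y_1,\dots,y_k)$ such that*
$$\tfrac14\le H(x_1,\dots,x_k;y_1,\dots,y_k)\prod_{r=1}^kY(x_r,y_r)\le4 .$$
*Then $\log_2\operatorname{rank}H\ge k\,2^{w/2-2}$.*

We prove this in Appendix B. The factor $k$ is essential in the plane. One strip needs less rank than a PEPS provides across a cut, whereas a stack of strips violates the area law.

**Theorem 4.** *There is an explicit family of architectures on $\sqrt n\times\sqrt n$ square lattices, with $n\to\infty$, depth $\mathcal O(\log n)$ and range $\mathcal O(1)$, such that:*

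1. *The vector $t$ is a PEPS of bond dimension $n^{\mathcal O(1)}$, and $\|O\|_{\rm LS}^2\le3\|O\|_F^2$ for every observable $O$.*
2. *Every PEPS that is an approximate inverse has bond dimension*
$$\chi\ge\exp\left(\Omega\big(n^{1/4}/\log^{7/4}n\big)\right).$$
3. *Given $\lambda$, it is NP-hard to approximate $t_\lambda$ within a factor $2^{\sqrt n}$.*

On a line, a single strip is enough.

**Theorem 5.** *There is a constant $c$ with the following property. For every sufficiently large even $w$ and every $n\ge cw^22^w$, there is an architecture on a line of $n$ qubits, consisting of one layer of range $\mathcal O(w^2)$ followed by $\mathcal O(w)$ nearest-neighbour layers, such that:*

1. *The vector $t$ is an MPS of bond dimension $2^{\mathcal O(w)}$.*
2. *Every open or periodic MPS that is an approximate inverse has bond dimension $\chi$ with $\log_2\chi\ge2^{w/2-3}$.*

*With deterministic swap gates, the same ensemble has a nearest-neighbour implementation of depth $\mathcal O(w^2)$.*

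Both theorems are proved in Appendix C. Two choices of $w$ are of particular interest. The largest admissible $w$ gives a channel of polynomial bond dimension whose inverse needs $\chi\ge\exp(\Omega(\sqrt n/\log n))$. The choice $w=\Theta(\sqrt{\log n})$ gives nearest-neighbour Clifford circuits of depth $\mathcal O(\log n)$, including swaps, with
$$\chi\ge\exp\exp\big(\Omega(\sqrt{\log n})\big).$$
This exceeds every quasi-polynomial.

An exponential gap is also the worst that can happen on a line. Suppose that the depth is polynomial and that the open MPS in (3) has bond dimension $b$. Contract it from left to right, rounding each nonzero entry of the current vector down to a power of $1+1/(4n)$. By nonnegativity, the result is correct within a factor $e^{1/4}$. Nonzero entries lie between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$, so only $n^{\mathcal O(b)}$ rounded vectors occur. Using them as bond states and returning the reciprocal at the end gives an approximate inverse with $\chi\le n^{\mathcal O(b)}$.

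## VII. Nearest-neighbour circuits of arbitrary depth

Now let $n\ge3$ qubits lie on a ring, and let every gate of the architecture act on neighbours. The arrangement and depth are otherwise arbitrary, so this includes open chains and the brickwork of Ref. [2].

Cut $x\in\mathbb Z_n$ lies between qubits $x$ and $x+1$. Let $K(x,y)=K(y,x)$ be the average purity, in the state $U^\dagger|0\rangle$, of either arc between cuts $x$ and $y$, with $K(x,x)=1$. To compute it, start from $K\equiv1$ and process the gates from last to first. A gate across cut $c$ updates row and column $c$ by
$$K(c,y)\leftarrow\tfrac25\big(K(c-1,y)+K(c+1,y)\big),\qquad y\ne c.\tag{5}$$

For a support $A=\{a_1<\dots<a_s\}$, put
$$(x_1,\dots,x_{2s})=(a_1-1,a_1,\dots,a_s-1,a_s).$$
Let $K_A$ be the antisymmetric matrix with entries $K(x_i,x_j)$ for $i<j$. Let $J$ be the direct sum of $s$ copies of $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

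**Theorem 6.** *For every nearest-neighbour architecture of depth $d$ on a ring,*
$$t_A=3^{-|A|}\operatorname{Pf}(2K_A-J).$$
*After $\mathcal O(n^2d)$ arithmetic operations of preprocessing, any eigenvalue can be computed exactly with $\mathcal O(|A|^3)$ further operations.*

The entries of $K$ have denominators dividing $25^d$, so the bit complexity is polynomial too. Observables with polynomially many Pauli terms can therefore be post-processed exactly and efficiently at any polynomial depth. For the brickwork, the extreme eigenvalue has a closed form.

**Corollary 7.** *For the circular brickwork with even $n\ge4$ and depth $d\ge1$,*
$$\min_\lambda t_\lambda=\frac1{2^n+1}\prod_{j=1}^{n/2}\left[1-\left(\frac45\cos\frac{(2j-1)\pi}{n}\right)^{2d}\right]^{1/2}.$$

The proofs are in Appendix D. By (2), the best constant in $\|O\|_{\rm LS}^2\le\mathrm{const}\cdot\|O\|_F^2$ is $2^{-n}/\min_\lambda t_\lambda$. Ref. [2] bounds this constant at logarithmic depth, and the corollary determines it at all depths. As a check, $n=4$ and $d=2$ give $\min_\lambda t_\lambda=33/625$, in agreement with Ref. [4].

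## VIII. Discussion

A small tensor network for the measurement channel does not imply a small one for its inverse. For the ensembles above, heralded inversion cannot succeed at polynomial bond dimension, whatever optimizer is used. Any existence proof for the brickwork must therefore use more than locality and logarithmic depth. Theorem 6 identifies one property that the brickwork has in addition: its domain walls cannot pass one another.

The lower bounds have two limitations. First, the architectures are designed for the purpose and the constants are large. We do not decide the case of the uniform two-dimensional brickwork. Second, the bounds concern criterion (4), which includes high-weight Paulis with very small eigenvalues. They do not exclude cruder substitutes for the inverse that serve a restricted task, such as fidelity estimation [6, 7]. They show that a general method based on small tensor networks has to relax (4).

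It remains open whether the exponent $1/4$ in Theorem 4 can be improved, and whether a superpolynomial bound holds in the plane at constant depth.

## Appendix A: Proof of Lemma 1

Let $\sigma=U^\dagger|0\rangle\langle0|U$, and let $F_B$ swap two copies of the qubits in $B$. The average purity of $B$ is $\Pi(B)=\mathbb E\,\mathrm{tr}(\sigma^{\otimes2}F_B)$.

By (1), $t_\lambda=\mathbb E\,\mathrm{tr}(\sigma^{\otimes2}P^\lambda\otimes P^\lambda)$. Averaging over the single-qubit layer replaces $P^\lambda\otimes P^\lambda$ by $\prod_{j\in A}(2F_j-\mathbb I)/3$. This gives the known identity [8, 9]
$$t_A=3^{-|A|}\sum_{B\subseteq A}(-1)^{|A\setminus B|}2^{|B|}\,\Pi(B).\tag{A1}$$
We also use the standard rule [10, 11] for a random gate $g$ on a pair $e$:
$$\mathbb E\,g^{\otimes2}F_Bg^{\dagger\otimes2}=\begin{cases}\frac25\left(F_{B\setminus e}+F_{B\cup e}\right)&\text{if }|B\cap e|=1,\\ F_B&\text{otherwise.}\end{cases}\tag{A2}$$

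*One block.* Consider an open brickwork of even depth $d$ on $m$ qubits. Its first layer covers all qubits, so it absorbs a single-qubit layer and (A1) applies.

Repeated use of (A2) turns $F_B$ into a nonnegative combination of operators $F_{B'}$. The sets $\emptyset$ and $[m]$ are fixed. Any other set is split by a gate within two layers, and each split multiplies its weight by $4/5$. The final weight on sets other than $\emptyset$ and $[m]$ is therefore at most $(4/5)^{d/2}$.

Each $F_{B'}$ has expectation 1 in $|0\rangle^{\otimes2}$. If a uniform $m$-qubit Clifford is appended to the circuit, this expectation becomes a number in $[0,1]$, and it remains 1 for $B'\in\{\emptyset,[m]\}$. Hence $\Pi(B)$ is within $(4/5)^{d/2}$ of its value for the uniform Clifford ensemble. The absolute values of the coefficients in (A1) sum to 1, so
$$\left|t_A-\frac1{2^m+1}\right|\le(4/5)^{d/2}\qquad(A\neq\emptyset).$$
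For our choice of $d$, the relative error is at most $1/(2R)$.

*All blocks.* Let $Q$ be the image of $P^\lambda$ after the link layer, and let $Q_b$ be its restriction to block $b$. Conditional on $Q$, the blocks act independently. Since $(1\pm\frac1{2R})^R\in[\frac12,2]$, the eigenvalue $t_\lambda$ is within a factor 2 of
$$\mathbb E\prod_b\frac{1+2^m\mathbf 1[Q_b=\mathbb I]}{2^m+1}=(2^m+1)^{-R}\sum_I2^{m|I|}\Pr(Q_b=\mathbb I\text{ for all }b\in I),$$
where $I$ ranges over sets of blocks. The term $I=\emptyset$ proves the first claim.

For $P_\Lambda$, the links carry independent, uniformly random non-identity two-qubit Paulis. The probability above vanishes if $I$ contains both ends of a link. It also vanishes if $I$ contains a forbidden tile, because of its switch. Otherwise $I$ is a partial tiling and meets $47|I|$ distinct links. Each of them is the identity on its end in $I$ with probability $3/15$. The sum is therefore $\Xi_\Lambda$. ∎

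## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* In a complete tiling, each row carries a constant horizontal bit, which defines an assignment. The vertical bits are then determined, and the top bit of a column records whether its clause is satisfied. This gives $T_0$.

An allowed tile is determined by its left and bottom bits. A partial tiling is therefore determined by its vacancies, the left bits of the first column, and two bits per vacancy: the left bit of the cell to its right and the bottom bit of the cell above it. Hence $T_h\le\binom Ch2^w4^h$. ∎

*Proof of Lemma 3.* We construct a matrix of small operator norm that correlates with a submatrix of $H$.

*Step 1: Entries.* Here $C=w2^{w+1}$. Put
$$\delta=2^{w+3}C/z\le w2^{4-2w}.$$
If $x$ and $y$ intersect, then $Y(x,y)\ge1$. If they are disjoint, Lemma 2 gives
$$Y(x,y)\le2^w\sum_{h\ge1}(4C/z)^h\le\delta.$$
In all cases $Y\ge z^{-2}$. To see this, fill the strip according to any assignment $i$, leaving vacant the top cells of the two columns labelled $i$. Thus $u=\delta/Y$ satisfies
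$$1\le u\le z^2\ \text{ on disjoint pairs},\qquad 0<u\le\delta\ \text{ on intersecting pairs}.\tag{B1}$$

*Step 2: A dual polynomial.* Let $D=2^{w/2-1}$ and $M=D^2$. For $\zeta\in\{0,1\}^M$ of Hamming weight $|\zeta|$, define
$$\psi(\zeta)=4^{-D}\binom M{|\zeta|}^{-1}\sum_{\substack{-D\le j\le D\\ j^2=|\zeta|}}(-1)^j\binom{2D}{D+j}.$$
Then $\sum_\zeta|\psi(\zeta)|=1$ and
$$\mu:=\psi(0)=4^{-D}\binom{2D}D\ge\frac1{2\sqrt D}.$$

For $S\subseteq[M]$, let $e_S(\zeta)=(-1)^{\sum_{l\in S}\zeta_l}$ and $\hat\psi(S)=2^{-M}\sum_\zeta\psi(\zeta)e_S(\zeta)$. Clearly $|\hat\psi(S)|\le2^{-M}$. The average of $e_S$ over strings of weight $j^2$ is a polynomial in $j$ of degree at most $2|S|$. The alternating binomial sum is a finite difference of order $2D$. Hence $\hat\psi(S)=0$ whenever $|S|<D$.

*Step 3: A dual matrix.* Since $2^w=4M$, we can identify $\{0,1\}^w$ with $[M]\times\{1,2\}\times\{0,1\}$. For $a\in\{0,1\}^{M\times2}$, $s\in\{1,2\}^M$ and $b\in\{0,1\}^M$, set
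$$x_a=\{(l,p,a_{l,p}):l\in[M],\ p\in\{1,2\}\},\qquad y_{s,b}=\{(l,s_l,b_l\oplus1):l\in[M]\}.$$
Then $|x_a\cap y_{s,b}|=|\zeta|$, where $\zeta_l=a_{l,s_l}\oplus b_l$. Define the $4^M\times4^M$ matrix
$$\Psi(a;s,b)=8^{-M}\psi(\zeta).$$
Each $\zeta$ occurs $8^M$ times. The absolute values of the entries of $\Psi$ therefore sum to 1, and its entries on disjoint pairs are positive with sum $\mu$.

Write $S_s=\{(l,s_l):l\in S\}$. Expanding $\psi$ in characters and summing over $b$ gives
$$(\Psi\Psi^{\mathsf T})(a,a')=8^{-2M}2^M\sum_{s,S}\hat\psi(S)^2\,e_{S_s}(a)e_{S_s}(a').$$
Each set $S_s$ arises from $2^{M-|S|}$ choices of $s$. Distinct characters of $a$ are orthogonal, with squared norm $4^M$. The nonzero eigenvalues of $\Psi\Psi^{\mathsf T}$ are thus of the form $4^{-M}2^{-|S|}\hat\psi(S)^2$. By Step 2,
$$\|\Psi\|_\infty\le4^{-M}2^{-D/2}.\tag{B2}$$

*Step 4: Correlation.* Restrict $\delta^kH$ to the sets of Step 3 in every strip, and call the result $H'$. Each entry of $H'$ equals $\prod_ru(x_r,y_r)$ times a factor in $[\frac14,4]$.

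Let $\alpha$ be the sum of the entrywise product $\Psi u$ over disjoint pairs. By (B1), $\alpha\ge\mu$, and the sum of $|\Psi|u$ over intersecting pairs is at most $\delta$. Separating the terms in which all $k$ pairs are disjoint, we find
$$\langle\Psi^{\otimes k},H'\rangle\ge\tfrac14\alpha^k-4\left[(\alpha+\delta)^k-\alpha^k\right].$$
For large $w$ we have $k\delta\le w2^{4-w}\le\mu/64$. Then $(1+\delta/\alpha)^k-1\le1/32$, and the right-hand side is at least $\mu^k/8$.

On the other hand, the trace norm of $H'$ is at most $\sqrt{\operatorname{rank}H}\,\|H'\|_F$, and $\|H'\|_F\le4\cdot4^{Mk}z^{2k}$ by (B1). With (B2), this yields
$$\mu^k/8\le4\sqrt{\operatorname{rank}H}\,\big(2^{-D/2}z^2\big)^k.$$
Consequently,
$$\log_2\operatorname{rank}H\ge k\left(D-\log_2(4D)-4w^2\right)-10\ge kD/2$$
for large $w$. ∎

## Appendix C: Proofs of Theorems 4 and 5

Both proofs use the following observation. Place $k$ strips in the same columns of the grid, separated by rows of empty lists, and make all other lists empty. By Lemma 1, $t_\Lambda$ is within a factor 2 of $\kappa\prod_rY(x_r,y_r)$, where $\kappa=(2^m+1)^{-R}z^{kC}$.

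If $v$ is an approximate inverse, its values on the operators $P_\Lambda$, multiplied by $\kappa$, form a matrix $H$ as in Lemma 3. Suppose that $v$ is a tensor network of bond dimension $\chi$, and that cutting $q$ bonds separates the left halves from the right halves. Then $\operatorname{rank}H\le\chi^q$. Whenever the parameters satisfy Lemma 3, we obtain
$$q\log_2\chi\ge k\,2^{w/2-2}.\tag{C1}$$

*Proof of Theorem 4.* Take a $G\times G$ grid. Let $\ell$ be the least even integer with $\ell^2\ge10\log_2G$, and put $m=\ell^2$. We take $G$ large enough that $\ell\ge130$ and $z\ge G^9$.

Realize each cell as an $\ell\times\ell$ array of plaquettes. Each plaquette contains $4\times4$ qubits, one from each of the cell's 16 blocks. Order every block along a snake through the plaquettes.

Place the 120 links within a cell in distinct interior plaquettes, and the switches in one further interior plaquette. Place the 128 links between two adjacent cells in distinct pairs of facing plaquettes, avoiding the corners. Every gate then acts within one plaquette or two adjacent ones.

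The range is thus $\mathcal O(1)$, the side length is $\sqrt n=4\ell G$, and the depth is $\mathcal O(\log n)$.

(1) Each lattice bond is used by $\mathcal O(1)$ gates per layer, so (3) gives polynomial bond dimension. By Lemma 1,
$$1/t_\lambda\le2\cdot2^n(1+2^{-m})^{16G^2}\le3\cdot2^n.$$
Now use (2) and $\|O\|_F^2=2^n\sum_\lambda\beta_\lambda^2$.

(2) Let $w$ be the largest even integer with $2^{w+1}\le G-2$. The grid holds $k=\lfloor(G-1)/(w+1)\rfloor$ separated strips. Since $2^w=\Theta(G)$ and $m=\mathcal O(w)$, the conditions of Lemma 3 hold for large $G$. A vertical cut has $q\le2\sqrt n$, even for a periodic PEPS. As $G=\Theta(\sqrt{n/\log n})$, (C1) gives
$$\log\chi=\Omega\left(\frac{G^{3/2}}{\sqrt n\,\log G}\right)=\Omega\left(\frac{n^{1/4}}{\log^{7/4}n}\right).$$

(3) We use the following form of the PCP theorem [19]. Consider 3CNF formulas in which every variable occurs in exactly five clauses. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

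Given such a formula with $N$ clauses and $w=3N/5$ variables, take $G=N+2$ and encode it with all clauses active. If it is satisfiable, then $Y\ge1$.

In the other case, consider a partial tiling with $h$ vacancies. Read off the variables whose rows are complete, and set the others arbitrarily. A clause is satisfied if its column and the rows of its variables are all complete. At most $h+5h$ clauses are therefore violated, so $h\ge\gamma N/6$. Since $4C/z\le G^{-6}$, Lemma 2 gives
$$Y\le2^{w+1}G^{-\gamma N}.$$

By Lemma 1, $t_\Lambda$ is within a factor 2 of $Y$ times an explicit number. The two cases are separated by a factor $2^{\Omega(N\log N)}$, whereas $\sqrt n=\mathcal O(N\sqrt{\log N})$. For large $N$, an approximation within $2^{\sqrt n}$ distinguishes them. ∎

*Proof of Theorem 5.* Take a grid with $w+2$ rows and $2^{w+1}+2$ columns, and put $m=4w+110$. Since $5^{47}<2^{110}$, the conditions on $z$ in Lemma 3 hold.

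Arrange the $\mathcal O(w^22^w)$ qubits column by column, keeping each block contiguous. Any remaining qubits take part in no two-qubit gate, and $P_\Lambda$ is the identity on them.

A column has $\mathcal O(w^2)$ qubits, and links stay within a column or join adjacent columns. This gives the range. Each bond is crossed by $\mathcal O(w)$ links and $\mathcal O(w)$ brickwork gates, so (3) gives the first claim. The second is (C1) with $k=1$ and $q\le2$.

For the implementation with swaps, split the links into two rounds. In each round they lie inside disjoint segments of at most two adjacent columns. Permute each segment so that linked qubits are adjacent, apply the gates, and undo the permutation. Odd-even transposition sorting realizes these permutations in depth $\mathcal O(w^2)$. ∎

## Appendix D: Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* Let $X=(x_1,\dots,x_{2s})$ be a sequence of cuts in cyclic order, with repetitions allowed. Let $\Phi(X)$ be the Pfaffian of the antisymmetric matrix with upper entries $K(x_i,x_j)$:
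$$\Phi(X)=\sum_{\text{pairings of }[2s]}(-1)^{\text{crossings}}\prod_{\text{pairs }\{i,j\}}K(x_i,x_j).\tag{D1}$$
Rotating the sequence preserves the number of crossings, and hence $\Phi$.

If $x_i=x_{i+1}$, deleting both entries also preserves $\Phi$. Indeed, subtract row and column $i$ from row and column $i+1$. The only nonzero entry left in column $i+1$ is the 1 in position $(i,i+1)$.

We claim that
$$\Pi(B)=\Phi(X)\tag{D2}$$
whenever the cuts of odd multiplicity in $X$ form the boundary of $B$. By the two invariances, it suffices to treat distinct cuts. We use induction on the number of two-qubit gates.

With no such gates, all purities equal 1. The same row operation shows that the Pfaffian with all upper entries 1 equals 1.

Now prepend a gate across cut $c$ to the circuit. By (A2), the new $K$ is given by (5). If $c\notin X$, neither side of (D2) changes. If $c\in X$, let $X^\pm$ be $X$ with $c$ replaced by $c\pm1$. These sequences are still in cyclic order. By (A2) and the induction hypothesis, the new purity is
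$$\tfrac25\big(\Phi(X^-)+\Phi(X^+)\big),$$
evaluated with the old $K$. Every term of (D1) has exactly one factor involving $c$, so (5) gives the same expression for the new Pfaffian. This proves (D2).

Expand $\operatorname{Pf}(2K_A-J)$ according to which pairs $\{2i-1,2i\}$ use the entry of $-J$. These pairs cross no others. By (D2), the result is
$$\sum_{B\subseteq A}(-1)^{|A\setminus B|}2^{|B|}\Pi(B),$$
which equals $3^{|A|}t_A$ by (A1).

Each of the at most $nd/2$ updates (5) costs $\mathcal O(n)$ operations. Elimination evaluates the Pfaffian in $\mathcal O(|A|^3)$ operations. ∎

*Proof of Corollary 7.* The ensemble absorbs a final single-qubit layer, which turns $|0\rangle\langle0|^{\otimes2}$ into $\prod_j(\mathbb I+F_j)/6$. By (A2), $\mathbb E\,\sigma^{\otimes2}$ is then a nonnegative combination of the $F_B$. Since
$$\mathrm{tr}(F_B\,P^\lambda\otimes P^\lambda)=2^{2n-|B|}\,\mathbf 1[A\subseteq B],$$
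the smallest eigenvalue is attained at full support.

Put $\nu=n/2$. At full support, the first layer averages $P^\lambda\otimes P^\lambda$ to $\prod_e(4F_e-\mathbb I)/15$, with one factor for each of its pairs. The preceding proof, applied to these pairs, gives
$$t_{[n]}=15^{-\nu}\operatorname{Pf}(4K'-J),$$
where $K'$ is built from their left and right cuts.

Let $k_d(s)$ be the purity of $s$ consecutive pairs. Then $k_d(s)=k_d(\nu-s)$, $k_d(0)=1$ and $k_1\equiv1$. By (A2),
$$k_{d+1}(s)=\tfrac4{25}\big(k_d(s-1)+2k_d(s)+k_d(s+1)\big),\qquad0<s<\nu.$$
Let $S$ be the $\nu\times\nu$ shift with $S_{a,a+1}=1$ and $S_{\nu,1}=-1$. The matrix $L_d=\sum_{s=1}^{\nu-1}k_d(s)S^s$ is antisymmetric, and the recursion reads
$$L_{d+1}=\tfrac4{25}\left[(S+2+S^{-1})L_d+S-S^{-1}\right].$$
Listing all left cuts before all right cuts puts $4K'-J$ in the form
$$\begin{pmatrix}4L_d&-E^{\mathsf T}\\E&4L_d\end{pmatrix},\qquad E=4S(L_d+1)+1.$$

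The eigenvalues of $S$ are $e^{ip}$, with $p=(2j-1)\pi/\nu$ for $j\in[\nu]$. Write $i\xi_d$ for the corresponding eigenvalue of $L_d$, and put $\omega_p=\frac{16}{25}\cos^2(p/2)$. Then
$$\xi_1=\cot(p/2),\qquad\xi_{d+1}=\omega_p\xi_d+\tfrac8{25}\sin p.$$
The $2\times2$ block at $p$ has determinant
$$\Delta_d=17+8\cos p-8\xi_d\sin p.$$
Substitution gives $\Delta_1=9$ and $\Delta_{d+1}=\omega_p\Delta_d+9$. The square of a Pfaffian is the determinant, so
$$t_{[n]}^2=25^{-\nu}\prod_p\frac{1-\omega_p^d}{1-\omega_p}.$$
Finally, $25(1-\omega_p)=|4-e^{ip}|^2$ and $\prod_p(4-e^{ip})=4^\nu+1=2^n+1$. Taking the positive square root completes the proof. ∎
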